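# A Provably Valid Hot-Start Test for the Proximal Sampler on Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

A hot-start test uses the output of a Markov chain to decide when burn-in is over. Tuning-free Coreset MCMC applies such a test to the trace of the log-potential before it trains coreset weights. However, no test based on that trace can certify convergence, even for log-concave targets. In this work, we propose *Hot-start Distance over Time* (Hot DoT). It starts several chains at one point and stops once they move much more slowly than a free random walk in every direction.

We analyze it for the proximal sampler with any step size, any starting point, and any log-concave target on $\mathbb R^d$. With high probability, the test does not stop until the Kullback–Leibler (KL) divergence to the target is at most $\varepsilon$. It needs no bound on curvature, smoothness, or distance to the mode. Given $d$ parallel chains, up to logarithmic factors, it stops within a factor $O(\log^2(2d/\varepsilon))$ of the true mixing time from that starting point. The proof shows that the first two moments of this chain determine its mixing time up to the same factor. All constants are universal but large.

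## 1 Introduction

Markov chain Monte Carlo (MCMC) produces useful draws only after the chain has forgotten where it started. Theoretical bounds on this time involve quantities that the user does not know, such as a spectral gap or the distance to the posterior. In practice the decision is left to convergence diagnostics, which can miss a failure to converge [Matsui Smola, 2026].

The problem is acute when the draws drive an optimizer. Coreset MCMC [N. Chen and Campbell, 2024] uses them to learn a small weighted subset of the data that replaces the full data set. N. Chen, Huggins and Campbell [2025] found that initialization bias derails learning-rate-free optimizers in this setting. Their method, Hot DoG, therefore has two parts. A *hot-start test* waits for the log-potential to stabilize. The optimizer then sets its learning rate by the *Distance over Gradients* (DoG) principle [Ivgi et al., 2023], which substitutes the distance travelled for the unknown distance to the optimum. The test is a heuristic. This leaves open whether burn-in can be made both tuning-free and provably correct.

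We show that it can for the proximal sampler on log-concave targets, by applying the DoG principle to the chain itself. Our main result is that a chain started at a point has mixed if its mean and covariance stay confined for long enough (Theorem 2). Conversely, a chain that has mixed stays confined. Thus linear functions of the state determine the mixing time from an arbitrary cold start, up to a squared logarithm. This is an out-of-equilibrium counterpart of the Kannan–Lovász–Simonovits principle that linear functions determine the spectral gap of a log-concave distribution [Kannan et al., 1995; Klartag, 2023].

The result yields a stopping rule, Hot DoT, that is valid for every log-concave target and has a nearly optimal run length given enough chains (Theorem 3). The data may be arbitrary and the model misspecified. To our knowledge, no earlier stopping rule has both guarantees for all log-concave targets and all starting points. The proof also gives a dimension-free way to certify approximate posteriors without knowing any constant of the log-concave target (Theorem 5).

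## 2 Background

### 2.1 Log-Concave Posteriors

The target is a probability density $\pi\propto e^{-V}$ on $\mathbb R^d$, where $V:\mathbb R^d\to(-\infty,\infty]$ is convex. Hard constraints and nonsmooth terms are allowed. If the prior and likelihoods are log-concave, this covers the full posterior and every coreset posterior
$$\pi_w(\theta)\propto\pi_0(\theta)\exp\Big(\sum_m w_m\ell_m(\theta)\Big),\qquad w\ge0.$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $W_2$ for the 2-Wasserstein distance, and $\Sigma_\pi$ for the covariance of $\pi$. The relative Fisher information is
$$I(\mu\|\pi)=\mathbb E_\mu\Big|\nabla\log\frac{d\mu}{d\pi}\Big|^2.$$
It is infinite unless the density exists and is weakly differentiable in the interior of the support of $\pi$. The Poincaré constant $C_P(\mu)$ is the least $C$ such that $\operatorname{Var}_\mu\psi\le C\,\mathbb E_\mu|\nabla\psi|^2$ for all smooth, compactly supported $\psi$. The inequality extends to other smooth functions by truncation. In particular, $\|\operatorname{Cov}\mu\|\le C_P(\mu)$.

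### 2.2 The Proximal Sampler

Given a step size $h>0$, the proximal sampler [Lee et al., 2021] alternates two draws:
$$Y_t\sim\mathcal N(\theta_t,hI),\qquad \theta_{t+1}\sim\pi_{Y_t},\qquad \pi_y(x)\propto\exp\Big(-V(x)-\frac{|x-y|^2}{2h}\Big).$$
It is reversible with respect to $\pi$ for every $h$. The second draw can be made exactly by rejection sampling, because any tangent plane of $V$ gives a Gaussian envelope. The choice of $h$ therefore affects cost but not correctness.

Let $\mu_t$, $m_t$ and $\Sigma_t$ be the law, mean and covariance of $\theta_t$. Y. Chen et al. [2022] show that
$$\mathrm{KL}(\mu_t\|\pi)\le\frac{W_2^2(\mu_0,\pi)}{th}.\tag{1}$$

## 3 Tuning-Free Burn-In

The test in Hot DoG compares the recent change in the log-potential with its noise level. It was designed only to check that gradient estimates have settled. No refinement of it can certify convergence.

**Proposition 1.** *Fix $h$. Consider a rule that sees only the unnormalized log-density traces of any number of proximal chains started at $0$, and returns a run length $T$. Suppose it halts almost surely on every log-concave target on $\mathbb R^2$. Then for some such target, $\mathrm{TV}(\mu_T,\pi)\ge0.99$ with probability at least $0.99$.*

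*Proof.* Take $\pi=\mathcal N(0,1)\otimes\mathrm{Unif}[-R,R]$. The coordinates evolve independently and the log-density depends only on the first. Hence the law of $T$ does not depend on $R$. The second coordinate has mean zero and variance at most $2th$ (Lemma A.1). It lies in $[-\sqrt R,\sqrt R]$ with probability at least $1-2th/R$, whereas $\pi$ gives this event probability $R^{-1/2}$. Let $R\to\infty$. ∎

Equation (1) suggests monitoring distance instead. Like the error bound for stochastic gradient descent, it involves an unknown initial distance, which DoG would replace with the distance travelled. There are two obstacles. First, the distance travelled may badly underestimate the distance remaining. Second, the numerator in (1) is at least $\operatorname{tr}\Sigma_\pi$ for a point start, so the bound can overstate the mixing time by nearly a factor of $d$. We address both in the next section.

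Other approaches to this problem have different limitations.

- The statistic $\widehat R$ [Vehtari et al., 2021] has a multivariate form based on a largest eigenvalue [Brooks and Gelman, 1998], and a nested form in which groups of chains share a start [Margossian et al., 2021]. These are the closest diagnostics to ours, along with the distance-based test of Pesme et al. [2020] for stochastic gradient descent. They do not certify convergence in distribution.
- Bounds from Stein and Fisher discrepancies [Gorham and Mackey, 2015; Huggins et al., 2018] involve regularity constants such as a strong convexity parameter.
- Coupling bounds [Biswas et al., 2019] are expectations of unbounded meeting times, so a finite sample may underestimate them.
- Confidence intervals for the mixing time [Hsu et al., 2019] require a finite state space, and bidirectional Monte Carlo [Grosse et al., 2016] requires simulated data.
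- Rounding algorithms [Lovász and Vempala, 2007] estimate covariances along a designed sequence of targets, but do not diagnose a given chain.

Some structure is necessary, since diagnosing general chains is computationally hard [Bhatnagar et al., 2011].

## 4 Hot DoT

### 4.1 Hot-Start Test

Let $(\theta_t)$ and $(\theta'_t)$ be independent chains started at the *same* point $\theta_0$, and define
$$S_{t,T}=\mathbb E\big[(\theta_t-\theta'_T)(\theta_t-\theta'_T)^\top\big]=\Sigma_t+\Sigma_T+(m_t-m_T)(m_t-m_T)^\top.$$
The norm $\|S_{t,T}\|$ is the mean squared distance between the chains in the worst direction. It measures both spread and drift. For a free random walk it is of order $Th$.

Hot DoT guesses a burn-in length $b$ and runs for $T=\Lambda b$ steps. It passes if this squared distance stays below $bh$ after step $b$. Here
$$\Lambda=\Lambda(d,\varepsilon)=O\big(\log^2(2d/\varepsilon)\big)$$
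is an integer specified in Appendix A.2.

> **Algorithm 1** `HotDoT`
>
> **Require:** $\theta_0$, $h$, tolerances $\varepsilon,\delta\in(0,1)$, and an integer $K\ge1$
>
> **For** $b=1,2,4,\dots$
>
> 1. Set $T=\Lambda b$, $\;q=\lceil\log_2(4dT^2/\delta)\rceil$, and $K_b=Kq+256\Lambda q^2$.
> 2. Run $K_b$ pairs of chains $(\theta_{tk},\theta'_{tk})$ from $\theta_0$ for $T$ steps, all independently.
> 3. Set $\widehat S_t=K_b^{-1}\sum_k(\theta_{tk}-\theta'_{Tk})(\theta_{tk}-\theta'_{Tk})^\top$.
> 4. **If** $\max_{b\le t\le T}\|\widehat S_t\|\le bh$, **return** $T$.

The input $K$ trades the number of chains against their length. The test is valid for every choice.

### 4.2 Convergence Analysis

We assume only that $\pi$ is log-concave and that the proximal sampler starts at a fixed point $\theta_0\in\mathbb R^d$. Its mixing time is
$$\tau=\min\{t:\mathrm{KL}(\mu_t\|\pi)\le\varepsilon_0\},$$
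where $\varepsilon_0>0$ is a universal constant given in Appendix A.2. It is finite by (1). The proofs of the following results are in Appendix A.3.

**Theorem 2** (Two moments determine the mixing time). *Let $\pi$ be log-concave, $h>0$, $\theta_0\in\mathbb R^d$, and $\varepsilon\in(0,1)$.*

*(i) Let $b\ge1$ be an integer and $T=\Lambda b$. If $\|S_{t,T}\|\le2bh$ for all $b\le t\le T$, then $\mathrm{KL}(\mu_T\|\pi)\le\varepsilon$.*

*(ii) For all $t,T\ge2\tau$, we have $\|S_{t,T}\|\le48\tau h$ and $\operatorname{tr}S_{t,T}\le4\operatorname{tr}\Sigma_\pi+80\tau h$.*

In particular, let $b^\star$ be the least $b$ that satisfies the hypothesis of (i) with $\varepsilon=\varepsilon_0$. Then $b^\star/24\le\tau\le O(\log^2 2d)\,b^\star$.

**Theorem 3** (Hot DoT is valid and fast). *In the same setting, Algorithm 1 returns a $T$ with $\mathrm{KL}(\mu_T\|\pi)>\varepsilon$ with probability at most $\delta$. With probability at least $1-\delta$, it returns*
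$$T\le640\,\Lambda\Big(\tau+\frac{\operatorname{tr}\Sigma_\pi}{Kh}\Big).$$
*For $K\ge d$, this bound is $O(\tau\log^2(2d/\varepsilon))$.*

To hot-start Coreset MCMC in a log-concave model, apply the test to the initial coreset posterior and then run two fresh chains for $T$ steps. Outside an event of probability $\delta$, Pinsker's inequality puts their joint law within total variation $\sqrt\varepsilon$ of two exact draws. The same bound then compares the entire training run with an exactly initialized one, whatever the optimizer.

Since no constant depends on $h$, Theorem 2(i) also holds in continuous time.

**Corollary 4** (Langevin diffusion). *Let $\pi\propto e^{-V}$ be log-concave with $\nabla V$ Lipschitz. Let $X,X'$ be independent solutions of $dX_s=-\nabla V(X_s)\,ds+\sqrt2\,dB_s$ started at the same point. Suppose that for some $b>0$,*
$$\big\|\mathbb E\big[(X_s-X'_{\Lambda b})(X_s-X'_{\Lambda b})^\top\big]\big\|\le b\quad\text{for all } s\in[b,\Lambda b].$$
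*Then $\mathrm{KL}(\mathrm{Law}(X_{\Lambda b})\|\pi)\le\varepsilon$.*

The main step in the proof controls the Poincaré constant of the law of the chain. The standard bound is $C_P(\mu_t)\le2th$, which is used, for example, in work on cutoff [Pedrotti and Salez, 2025]. We show that if the covariances up to time $t$ have norm at most $r^2$, then
$$C_P(\mu_t)\le2\sqrt{(r^2+2h)\,th}.\tag{2}$$
This is a dynamic version of the improved Lichnerowicz inequality of Klartag [2023], and we borrow his idea of testing against linear functions. His inequality requires strong log-concavity, which we do not assume for $\mu_t$.

By (2), a confined run is much longer than its own Poincaré constant. We show that the Fisher information falls by a constant factor in each period of that length. It remains to turn small Fisher information into small KL divergence. The usual tool is a log-Sobolev constant of the *target*, which is unknown and may be infinite. The next result replaces it with the Poincaré constant of the *approximation*.

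**Theorem 5** (Certifying an approximation). *There are universal constants $c_0,c_1>0$ such that, for every log-concave density $\pi$ and every probability density $\mu$,*
$$C_P(\mu)\,I(\mu\|\pi)\le c_0\quad\Longrightarrow\quad\mathrm{KL}(\mu\|\pi)\le c_1\,C_P(\mu)\,I(\mu\|\pi).$$

The bound involves no normalizing constant and no expectation under $\pi$. It applies to coreset posteriors and to variational approximations. For a Gaussian $\mu$, the constant $C_P(\mu)$ is the largest eigenvalue of its covariance.

## 5 Examples

Three examples show that the main features of Hot DoT are needed. Throughout, $h=1$.

**The common start.** Dispersed starting points are usually recommended, but Theorem 2(i) can fail for them. Let $\pi\propto\exp(-\sum_i|x_i|)$, and draw each chain's start independently and uniformly from $\{\pm\sqrt d\,e_i\}$. Given the start, the coordinates evolve independently. By Lemma A.2(c), a coordinate started at $x$ always has second moment at most $2x^2+8$. By symmetry, $m_t=0$ and $\Sigma_t$ is diagonal with entries at most $10$. Hence the hypothesis of Theorem 2(i) holds with $b=10$.

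However, $|V'|\le1$ in each coordinate, so the mean of the displaced coordinate moves by at most $1$ per step. Its variance is at most $2t$. For $t\le\sqrt d/4$, some coordinate therefore exceeds $\sqrt d/2$ in magnitude with probability at least $1-8/\sqrt d$. Under $\pi$ this has probability at most $de^{-\sqrt d/2}$.

**The logarithmic factor.** Let $\pi=\mathcal N(0,I)$ and $\theta_0=0$. Then $\mu_t=\mathcal N(0,(1-4^{-t})I)$, so the hypothesis of Theorem 2(i) holds with $b=1$. Since $\mathrm{KL}(\mu_t\|\pi)\ge d\,16^{-t}/4$, any valid $\Lambda$ is at least $\log_{16}(d/4\varepsilon)$.

**The number of chains.** In the last example $\tau=O(\log 2d)$, but certification takes polynomial work. Consider a rule that sees only the states of chains started at $0$. Suppose that on every Gaussian target it returns a $T$ with $\mathrm{KL}(\mu_T\|\pi)>1/2$ with probability at most $1/3$. We claim that on $\mathcal N(0,I)$, it halts within $p=o(d^{1/6})$ total steps with probability at most $1/3+o(1)$.

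Give the rule $p$ chains of length $p$, arranged as a $p^2\times d$ matrix. Compare $\mathcal N(0,I)$ with $\mathcal N(0,I+Ruu^\top)$ for a uniformly random unit vector $u$. Both laws of the matrix are rotation invariant, so its Gram matrix is sufficient. Replace each row by $(\theta_t-\theta_{t-1}/2)/\sqrt{3/4}$. In both cases the Gram matrix becomes $W+zz^\top$. Here $W$ is standard Wishart with $d-1$ degrees of freedom, and $z$ is independent of $W$ with $\mathbb E|z|^2=O(p^3)=o(\sqrt d)$ uniformly in $R$.

As $(p^2)^3/d\to0$, the matrix $W$ is within total variation $o(1)$ of a symmetric matrix with independent Gaussian entries of variance $\Theta(d)$ [Bubeck et al., 2016]. A shift of Frobenius norm $o(\sqrt d)$ changes this law by $o(1)$. The rule thus behaves almost identically on both targets. For large $R$, its answer is wrong on the second, which proves the claim.

## 6 Conclusion

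We introduced Hot DoT, a hot-start test that certifies convergence of the proximal sampler on any log-concave target from any fixed starting point. With about $d$ chains, its run length is within a squared logarithm of the mixing time. The results are theoretical, and the constants are too large to use as stated. They do not cover multimodal targets or the slice samplers used in the Hot DoG experiments. Extending Theorem 2 to those kernels remains open, as does closing the gap between $\log d$ and $\log^2d$.

## Appendix A: Hot DoT Convergence

### A.1 Update Rule

Rescaling space by $h^{-1/2}$ reduces every statement to $h=1$. We assume this from now on, except in the proof of Corollary 4. Write
$$H_t=\mathrm{KL}(\mu_t\|\pi),\qquad I_t=I(\mu_t\|\pi),\qquad C_t=C_P(\mu_t),\qquad \pi^{(a)}=\pi*\mathcal N(0,aI).$$

As in Y. Chen et al. [2022], each half of an update runs a diffusion
$$dX_s=\beta_s(X_s)\,ds+dB_s,\qquad 0\le s\le1.\tag{3}$$
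From $\theta_t$ to $Y_t$, the drift is zero. From $Y_t$ to $\theta_{t+1}$, it is $\beta_s=\nabla\log\pi^{(1-s)}$. This second diffusion is Brownian motion from $Y_t$ reweighted by $\pi(X_1)/\pi^{(1)}(Y_t)$. Given its endpoints, it is a Brownian bridge.

Since $\pi^{(a)}$ is log-concave, $\nabla\beta_s\preceq0$. For $s$ bounded away from $1$, all spatial derivatives of $\beta_s$ of order at least one are bounded. This holds because, up to rescaling and an additive constant, they are cumulants of strongly log-concave distributions.

### A.2 Assumptions and Constants

Throughout, $\pi$ is log-concave. The lemmas allow any initial law with $C_0<\infty$, and a point start has $C_0=0$. We use three published results.

**(F1)** [Bakry et al., 2014] Suppose $\nu\propto e^{-U}$ with $U-|x|^2/2$ convex, as holds for each $\pi_y$. Then $C_P(\nu)\le1$. Every 1-Lipschitz $\psi$ satisfies $\mathbb E_\nu e^{\lambda(\psi-\mathbb E_\nu\psi)}\le e^{\lambda^2/2}$. For every $\mu$,
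$$W_2^2(\mu,\nu)\le2\,\mathrm{KL}(\mu\|\nu)\le I(\mu\|\nu).$$

**(F2)** [Otto and Villani, 2000; Ambrosio et al., 2008, Secs. 9.4 and 10.4] Suppose $\mu,\nu$ have finite second moments, and $\mathrm{KL}(\mu\|\pi)$ and $I(\mu\|\pi)$ are finite. Then
$$\mathrm{KL}(\mu\|\pi)\le\mathrm{KL}(\nu\|\pi)+W_2(\mu,\nu)\sqrt{I(\mu\|\pi)}.$$

**(F3)** [Tropp, 2012] Let $M$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B$. If $x\ge2e\|\mathbb EM\|$, then $\mathbb P(\|M\|\ge x)\le d\,2^{-x/B}$.

We make no attempt to optimize constants. Set
$$A=2\cdot10^7,\qquad c_1=4A,\qquad c_0=c_1^{-2},\qquad\varepsilon_0=c_0/8.$$
Finally, $\Lambda=L^2$, where $L=O(\log(2d/\varepsilon))$ is the least integer such that
$$L\ge12800\qquad\text{and}\qquad2048\,dL\,4^{-L/6400}\le c_0\varepsilon.\tag{4}$$

### A.3 Convergence Proofs

*Proof of Theorem 2(i).* For $t\le b$, Lemma A.1 gives $\|\Sigma_t\|\le C_t\le2b$. For $b\le t\le T$, the hypothesis gives $\|\Sigma_t\|\le2b$ and $|m_t-m_T|^2\le2b$. Applying Lemma A.1 with $r^2=2b$, and using $r^2+2\le4b$, we get
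$$C_t\le\bar C:=4bL\qquad\text{for all }t\le T.$$

We next bound the Fisher information crudely. For $b\le t\le T$, we have $\mathbb E|\theta_t-m_T|^2\le\operatorname{tr}S_{t,T}\le2bd$. Hence, for $s,t\in[b,T]$,
$$W_2^2(\mu_s,\mu_t)\le\mathbb E|\theta_s-\theta_t|^2\le D^2:=8bd.$$
We claim that $I_{b+2^i}\le64D^24^{-i}$ whenever $b+2^i\le T$. The case $i=0$ follows from Lemma A.2(a). If the claim holds for $i$, then (7) with $k=2^i$ gives
$$I_{b+2^{i+1}}\le2\cdot2^{-i}\cdot(8D\,2^{-i})\cdot D=64D^24^{-(i+1)}.$$
Choose $i$ with $b\le2^i<2b$. Since $I_t$ is nonincreasing, $I_{3b}\le512d/b$.

The interval $[3b,T]$ contains at least $L/6400$ consecutive blocks of length $800\bar C=3200bL$. Across each block, the squared displacement of the mean is at most $8b\le4\bar C$. By Lemma A.3, each block divides the Fisher information by at least $4$. Therefore, by (4),
$$\bar C\,I_T\le2048\,dL\,4^{-L/6400}\le c_0\varepsilon.$$
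Lemma A.4 with $s=T$ and $R=\bar C$ now gives $H_T\le c_1c_0\varepsilon\le\varepsilon$. ∎

*Proof of Theorem 2(ii).* We have $\tau\ge1$, so Lemma A.2(a) gives $\tau I_{2\tau}/2\le H_\tau\le\varepsilon_0$. Also $C_{2\tau}\le R:=4\tau$, and hence $RI_{2\tau}\le8\varepsilon_0=c_0$. By Lemma A.4, the target $\pi$ and every $\mu_t$ with $t\ge2\tau$ lie within $W_2$-distance $\sqrt R$ of $\mu_{2\tau}$. Means and directional standard deviations are 1-Lipschitz in $W_2$. Thus, for $t,T\ge2\tau$,
$$\|\Sigma_t\|,\ \|\Sigma_\pi\|,\ |m_t-m_T|^2\le4R,\qquad\operatorname{tr}\Sigma_t\le2\operatorname{tr}\Sigma_\pi+2W_2^2(\mu_t,\pi)\le2\operatorname{tr}\Sigma_\pi+8R.\tag{5}$$
Adding the three terms of $S_{t,T}$ gives both bounds. ∎

*Proof of Theorem 3.* We first prove validity. Consider a round with $H_T>\varepsilon$. By Theorem 2(i), there are a deterministic $t\in[b,T]$ and a unit vector $u$ such that $Z=u^\top(\theta_t-\theta'_T)$ has $\sigma^2:=\mathbb EZ^2>2b$.

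The Poincaré constant of $Z$ is at most $C_t+C_T\le4T$. Hence $\operatorname{Var}Z^2\le16T\sigma^2$, and $\mathbb EZ^4\le9\Lambda\sigma^4$. The round can pass only if an average of $K_b$ independent copies of $Z^2$ is below $\sigma^2/2$. The Chernoff bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, shows that this has probability at most
$$\exp\Big(-\frac{K_b\sigma^4}{8\,\mathbb EZ^4}\Big)\le\exp\Big(-\frac{K_b}{72\Lambda}\Big)\le2^{-q}\le\frac{\delta}{4b^2}.$$
The sum over $b=1,2,4,\dots$ is less than $\delta$.

For the run length, consider the first round with $b\ge320(\tau+\operatorname{tr}\Sigma_\pi/K)$. It suffices to show that this round passes with probability at least $1-\delta$. Let $B=K_bb/q\ge Kb$, and let $D_t=\theta_t-\theta'_T$ for $t\in[b,T]$.

Theorem 2(ii) gives $\mathbb E|D_t|^2\le B/4$. By Lemma A.2(c), applied to each chain in turn, $|D_t|$ is sub-Gaussian with variance proxy $4T$. Hence
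$$\mathbb P(|D_t|^2>B)\le e^{-x},\qquad x=\frac{B}{32T}=\frac{K_b}{32\Lambda q}\ge8q.$$
We use $xe^{-x/2}\le1$, $\Lambda\le T$ and $T^2\le\delta2^q/4$. The probability that some pair has $|D_t|^2>B$ at some time is at most
$$K_bTe^{-x}=32\Lambda qT\,xe^{-x}\le8\delta q\,2^qe^{-4q}\le\delta/2.$$

For fixed $t$, let $M$ be the sum of $D_tD_t^\top\mathbf 1\{|D_t|^2\le B\}$ over the $K_b$ pairs. Theorem 2(ii) gives $2e\|\mathbb EM\|\le96e\,\tau K_b\le K_bb$. By (F3), $\mathbb P(\|M\|\ge K_bb)\le d\,2^{-q}\le\delta/(4T^2)$. A union bound over $t$ shows that the round passes with probability at least $1-\delta$.

The last claim of the theorem follows from $\operatorname{tr}\Sigma_\pi\le16d\tau$, which is a consequence of (5). ∎

*Proof of Corollary 4.* Run the proximal sampler with $h=b/n$, and let $n\to\infty$ with everything else fixed. Its second moments are bounded by Lemma A.2(c).

The Gaussian $\mathcal N(y-h\nabla V(y),hI)$ has Fisher information $\mathbb E|\nabla V(x)-\nabla V(y)|^2=O(h(1+|y|^2))$ relative to $\pi_y$. By the rescaled form of (F1), the two laws are within $W_2$-distance $O(h^{3/2}(1+|y|))$. We can therefore write
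$$\theta_{t+1}=\theta_t-h\nabla V(\theta_t)+\sqrt{2h}\,\xi_t+e_t,$$
where the $\xi_t$ are independent standard Gaussians and $e_t$ is $O(h^{3/2})$ in $L^2$.

The map $x\mapsto x-h\nabla V(x)$ is 1-Lipschitz for small $h$. Over $\Lambda n$ steps, the chain thus stays within $O(\sqrt h)$ in $L^2$ of the Euler scheme. That scheme converges to the diffusion in $L^2$, uniformly on $[0,\Lambda b]$. For large $n$, the hypothesis of Theorem 2(i) therefore holds with $n$ in place of $b$. The conclusion passes to the limit because KL divergence is lower semicontinuous. ∎

*Proof of Theorem 5.* Both $C_P(\mu)I(\mu\|\pi)$ and $\mathrm{KL}(\mu\|\pi)$ are invariant under dilations. Rescale so that $C_P(\mu)=2$, and apply Lemma A.4 with $\mu_0=\mu$, $s=0$ and $R=2$. ∎

### A.4 Useful Lemmas

**Lemma A.1** (Growth of the Poincaré constant). *We have $C_P(Y_t)\le C_t+1$ and $C_{t+1}\le C_t+2$. If $\|\Sigma_t\|\le r^2$ for all $t_0\le t\le t_1$, then*
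$$C_{t_1}^2\le C_{t_0}^2+4(r^2+2)(t_1-t_0).$$

*Proof.* Consider either diffusion (3) on $[0,\bar s]$, where $\bar s<1$. Fix a terminal time $s^\star\le\bar s$ and a smooth, compactly supported $\psi$. The function $F_s(x)=\mathbb E[\psi(X_{s^\star})\mid X_s=x]$ has bounded spatial derivatives of all orders. Define
$$v(s)=\operatorname{Var}F_s(X_s),\qquad e(s)=\mathbb E|\nabla F_s(X_s)|^2,\qquad a(s)=\mathbb E\nabla F_s(X_s).$$
Along the path, Itô's formula gives $dF=\nabla F^\top dB$ and $d\nabla F=-\nabla\beta\,\nabla F\,ds+\nabla^2F\,dB$. Since $\nabla\beta\preceq0$,
$$v'=e,\qquad e'\ge\mathbb E\|\nabla^2F_s(X_s)\|_{\mathrm F}^2\ge0.\tag{6}$$
Thus $v(s^\star)\le v(s)+(s^\star-s)e(s^\star)$, and $v(s)\le C_P(X_s)\,e(s^\star)$. The Poincaré constant therefore grows at rate at most $1$. Poincaré inequalities pass to weak limits, so letting $\bar s\to1$ proves the first two claims.

For the last claim, set $\rho^2=r^2+2$. During the first half of an update, the covariance of $X_s$ has norm at most $r^2+1$. During the second half,
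$$X_s\overset{d}{=}(1-s)Y_t+s\,\theta_{t+1}+\sqrt{s(1-s)}\,\xi$$
with an independent standard Gaussian $\xi$. In both cases $\|\operatorname{Cov}X_s\|\le\rho^2$.

Fix $\eta>0$ and define
$$c(s)^2=(C_P(X_0)+\eta)^2+2(1+2\eta)\rho^2s.$$
We claim that $C_P(X_s)\le c(s)$ on $[0,\bar s]$. Let $s^\star$ be the supremum of the times up to which this holds, and use it as the terminal time above. For $s<s^\star$, the bilinear form
$$Q(F,G)=c\,\mathbb E[\nabla F^\top\nabla G]-\operatorname{Cov}(F,G)$$
is positive semidefinite under the law of $X_s$. Put $\Phi=Q(F_s,F_s)=ce-v\ge0$.

Apply Cauchy–Schwarz for $Q$ to $F_s$ and $G(x)=u^\top x$, where $|u|=1$. Since $Q(G,G)\le c$,
$$c\,|u^\top a|\le|\operatorname{Cov}(F_s,G)|+\sqrt{c\Phi}\le\rho\sqrt{ce}+\sqrt{c\Phi}.$$
Consequently,
$$c\,|a|^2\le(1+\eta)\rho^2e+(1+\eta^{-1})\Phi.$$
Applying the Poincaré inequality to each coordinate of $\nabla F_s$ in (6) gives $ce'\ge e-|a|^2$. Since $c'=(1+2\eta)\rho^2/c$,
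$$\Phi'=c'e+ce'-e\ \ge\ c'e-|a|^2\ \ge\ \frac{\eta\rho^2e-(1+\eta^{-1})\Phi}{c}.$$

Also $\Phi(0)\ge\eta\,e(0)\ge\eta\,v(0)/c(0)$, and $\eta\le c\le c(1)$. Grönwall's inequality now gives a $\gamma>0$, independent of $\psi$, such that
$$\Phi(s^\star)\ge\gamma\Big(v(0)+\int_0^{s^\star}e\Big)=\gamma\,v(s^\star).$$
Hence $C_P(X_{s^\star})\le c(s^\star)/(1+\gamma)<c(s^\star)$. The Poincaré constant grows at rate at most $1$, so the claim would extend past $s^\star$ unless $s^\star=\bar s$. This proves the claim.

Let $\eta\to0$ and $\bar s\to1$. Each half of an update then increases the squared Poincaré constant by at most $2\rho^2$. ∎

The monotonicity of $I_t$ in the next lemma appears in Wibisono [2025], and that of $W_2(\mu_t,\pi)$ in Y. Chen et al. [2022]. We include their short proofs.

**Lemma A.2** (One step).

*(a) We have $I_{t+1}\le\mathbb E|\theta_t-\theta_{t+1}|^2<\infty$. If $I_t<\infty$, then $H_t<\infty$ and*
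$$I_{t+1}\le I_t,\qquad W_2^2(\mu_t,\mu_{t+1})\le I_t,\qquad H_t-H_{t+1}\ge I_{t+1}/2.$$

*(b) If $I_t<\infty$, then $I_t-|m_t-m_{t+1}|^2\le(C_t+2)(I_t-I_{t+1})$.*

*(c) The distance $W_2(\mu_t,\pi)$ is nonincreasing. For a point start, every 1-Lipschitz function of $\theta_t$ is sub-Gaussian with variance proxy $2t$.*

*Proof.* (a) Let $\nu$ be the density of $Y_t$, and put $F=\nu/\pi^{(1)}$. Differentiating the two Gaussian convolutions gives
$$g(y):=\nabla\log F(y)=\mathbb E[\theta_t-\theta_{t+1}\mid Y_t=y].$$
The density of $\mu_{t+1}$ relative to $\pi$ is $f(x)=\mathbb EF(x+\xi)$, with $\xi$ standard Gaussian. Up to a Gaussian factor, $f$ is a Laplace transform that is finite $\pi$-almost everywhere. It is therefore smooth in the interior of the support of $\pi$.

Gaussian integration by parts gives $\nabla f(x)=\mathbb E[(Fg)(x+\xi)]$ almost everywhere. Equivalently,
$$\nabla\log f(\theta_{t+1})=\mathbb E[g(Y_t)\mid\theta_{t+1}].$$
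Writing $J=\mathbb E|g(Y_t)|^2$, we obtain $I_{t+1}\le J\le\mathbb E|\theta_t-\theta_{t+1}|^2$. The last quantity is finite by Lemma A.1.

Now let $\mu_y$ be the law of $\theta_t$ given $Y_t=y$. Its density relative to $\pi_y$ is proportional to $d\mu_t/d\pi$, so $\mathbb E\,I(\mu_{Y_t}\|\pi_{Y_t})=I_t$. The vector $g(y)$ is the difference between the means of $\mu_y$ and $\pi_y$. By (F1),
$$J\le\mathbb E\,W_2^2(\mu_{Y_t},\pi_{Y_t})\le2\,\mathbb E\,\mathrm{KL}(\mu_{Y_t}\|\pi_{Y_t})\le I_t.$$
The second quantity also bounds $W_2^2(\mu_t,\mu_{t+1})$.

Finally, the chain rule and data processing give
$$H_t=\mathrm{KL}(\nu\|\pi^{(1)})+\mathbb E\,\mathrm{KL}(\mu_{Y_t}\|\pi_{Y_t})\ge H_{t+1}+J/2.$$
The first term is finite because $\nu$ is bounded with finite second moment, and $-\log\pi^{(1)}$ grows at most quadratically.

(b) For bounded $\psi$, let $G(y)=\mathbb E_{\pi_y}\psi$. Then $\nabla G(y)=\operatorname{Cov}_{\pi_y}(\psi,x)$. Since $\|\operatorname{Cov}\pi_y\|\le1$, we have $|\nabla G(y)|^2\le\operatorname{Var}_{\pi_y}\psi$. With $c=C_t+1$, the Poincaré inequality for $Y_t$ gives
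$$\operatorname{Var}G(Y_t)\le c\,\mathbb E\operatorname{Var}_{\pi_{Y_t}}\psi=c\big(\operatorname{Var}\psi(\theta_{t+1})-\operatorname{Var}G(Y_t)\big).$$
Thus conditional expectation, from centered functions of $\theta_{t+1}$ to functions of $Y_t$, has squared $L^2$ operator norm at most $c/(c+1)$. So does its adjoint.

Apply the adjoint to each coordinate of $g(Y_t)$, whose mean is $\Delta=m_t-m_{t+1}$. This gives
$$I_{t+1}-|\Delta|^2\le\frac c{c+1}\big(J-|\Delta|^2\big)\le\frac c{c+1}\big(I_t-|\Delta|^2\big),$$
which rearranges to (b).

(c) By (F1), $W_2^2(\pi_y,\pi_{y'})\le I(\pi_y\|\pi_{y'})=|y-y'|^2$. Hence both halves of an update are nonexpansive in $W_2$, and their conditional expectations preserve 1-Lipschitz functions. The first claim follows. For the second, apply the concentration bound in (F1) successively to the $2t$ conditional draws. ∎

**Lemma A.3** (One block). *If $I_s<\infty$, then for every integer $k\ge1$,*
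$$I_{s+k}\le\frac2k\sqrt{I_s}\;W_2(\mu_s,\mu_{s+k}).\tag{7}$$
*Suppose also that $C_t\le\bar C$ for $s\le t\le s+k$, where $\bar C\ge2$ and $k\ge800\bar C$. If either $|m_s-m_{s+k}|^2\le4\bar C$ or $kI_s\le1$, then $I_{s+k}\le I_s/4$.*

*Proof.* Lemma A.2(a) gives $H_s-H_{s+k}\ge kI_{s+k}/2$, so (7) follows from (F2). We split the distance in (7) into a change of shape and a change of mean.

Let $\bar\mu_t$ be $\mu_t$ translated to have mean zero. By Lemma A.2(a) and (b),
$$W_2^2(\bar\mu_t,\bar\m u_{t+1})=W_2^2(\mu_t,\mu_{t+1})-|m_t-m_{t+1}|^2\le2\bar C\,(I_t-I_{t+1}).$$
The triangle inequality, Cauchy–Schwarz and telescoping give
$$W_2(\bar\mu_s,\bar\mu_{s+k})\le\sqrt{2\bar CkI_s}.\tag{8}$$

We claim that $\Delta=|m_s-m_{s+k}|$ satisfies
$$\Delta^2\le4\bar CkI_s.\tag{9}$$
If $kI_s>1$, this follows from the hypothesis. Suppose then that $kI_s\le1$. Let $\kappa$ be the transition operator and let $\varphi=(d\mu_s/d\pi)^{1/2}$. On $L^2(\pi)$, the operator $\kappa$ is a conditional expectation composed with its adjoint, so its spectrum lies in $[0,1]$. By (F1),
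$$\langle\varphi,(1-\kappa)\varphi\rangle_\pi=\mathbb E_{y\sim\pi^{(1)}}\operatorname{Var}_{\pi_y}\varphi\le\mathbb E_\pi|\nabla\varphi|^2=I_s/4.$$
Jensen's inequality and the bound $\lambda^k\ge1-k(1-\lambda)$ give
$$\int\sqrt{\mu_s\,\mu_{s+k}}=\Big\langle\varphi,\sqrt{\kappa^k\varphi^2}\Big\rangle_\pi\ge\langle\varphi,\kappa^k\varphi\rangle_\pi\ge1-kI_s/4.$$

Let $G$ be an affine function with unit slope in the direction of $m_s-m_{s+k}$ that vanishes at the midpoint of the two means. Both covariances have norm at most $\bar C$. By Cauchy–Schwarz,
$$\Delta^2=\Big(\int G\,(\mu_s-\mu_{s+k})\Big)^2\le\int\big(\sqrt{\mu_s}-\sqrt{\mu_{s+k}}\big)^2\cdot2\int G^2(\mu_s+\mu_{s+k})\le kI_s\Big(2\bar C+\frac{\Delta^2}2\Big).$$
Since $kI_s\le1$, this proves (9).

Combining (7), (8) and (9),
$$I_{s+k}\le2(2+\sqrt2)\sqrt{\bar C/k}\;I_s\le I_s/4.\qquad∎$$

**Lemma A.4** (Local convergence). *Let $R\ge2$ be an integer. Suppose $C_s\le R$ and $RI_s\le c_0$. Then $H_s\le c_1RI_s$. Moreover, $\pi$ and every $\mu_t$ with $t\ge s$ lie within $W_2$-distance $\sqrt R$ of $\mu_s$.*

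*Proof.* Divide the time after $s$ into blocks $j=0,1,\dots$ of lengths $k_j=AR(j+1)$. We show by induction that the Fisher information at the start of block $j$ is at most $4^{-j}I_s$.

Suppose this holds for blocks $0,\dots,j$. By Lemma A.2(a), every $t$ up to the end of block $j$ satisfies
$$W_2(\mu_s,\mu_t)\le\sum_{i\le j}k_i2^{-i}\sqrt{I_s}\le c_1R\sqrt{I_s}\le\sqrt R.\tag{10}$$
Since $\|\Sigma_s\|\le R$, it follows that $\|\Sigma_t\|\le4R$ at these times. The elapsed time is at most $AR(j+1)^2$, and $4R+2\le5R$. Lemma A.1 therefore gives
$$C_t^2\le R^2+20AR^2(j+1)^2\le\bar C_j^2,\qquad\bar C_j:=\sqrt{21A}\,R(j+1).$$
Our choice of $A$ ensures that $k_j\ge800\bar C_j$. Also $k_j4^{-j}I_s\le Ac_0\le1$. Lemma A.3 then applies to block $j$ and completes the induction.

Hence $I_t\to0$, and (10) holds for all $t\ge s$. In particular, $W_2(\mu_t,\pi)$ is bounded. By (F2) with $\nu=\pi$, we get $H_t\to0$, so $\mu_t$ converges weakly to $\pi$. Lower semicontinuity of $W_2$ in (10) gives
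$$W_2(\mu_s,\pi)\le c_1R\sqrt{I_s}\le\sqrt R.$$
A final application of (F2) yields $H_s\le W_2(\mu_s,\pi)\sqrt{I_s}\le c_1RI_s$. ∎
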